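# Which Priors Lead to a Repelling Berk–Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian players with misspecified models can settle only at a Berk–Nash equilibrium, and equilibria that repel the average motion of beliefs are usually discarded. We determine for which priors this is justified. For an optimizing agent who learns one parameter, a regular repelling equilibrium is reached with positive probability if and only if an explicit series built from the prior converges. Given the equilibrium belief, the environment enters the series through one number: the curvature of the Kullback–Leibler divergence divided by the variance of the score. If this ratio is one, the condition says that the prior has an atom at the equilibrium belief. Below one, an atom is necessary but not sufficient. Above one, it is sufficient but not necessary. The condition remains sufficient with any number of players and parameters.

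## 1 Introduction

Learning models are often used to choose among equilibria. The usual rule keeps the equilibria that attract the average motion of beliefs and discards those that repel it. The rule does not mention the prior, since data eventually swamp any prior with full support. We ask for which priors the rule is right.

Esponda and Pouzo (2016), henceforth EP, show that limiting behavior under misspecified Bayesian learning is a Berk–Nash equilibrium. Their converse (Theorem 3, as corrected in 2019) reaches any weakly identified equilibrium by combining two devices. Players make vanishing mistakes, as in Fudenberg and Kreps (1993), and their priors are tied to the equilibrium belief. When the best fit is unique, the natural prior of this kind has an atom there. We remove the mistakes and ask what the prior can do alone. Is an atom enough? Is one needed?

The answer depends on a feature of misspecification that the equilibrium concept ignores. Let $\gamma$ be the curvature of the divergence at the best fit, divided by the variance of the score. The information matrix equality, whose failure was studied by White (1982), says that $\gamma=1$. We cut the parameter space into cells that shrink toward the equilibrium belief, and add up the $\gamma$-th powers of their relative prior masses. Our main result is that a repelling equilibrium of a one-parameter problem can be reached exactly when this sum is finite. The result covers every full-support prior. The verdict does not depend on the agent's patience or on how strongly the equilibrium repels.

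The closest results are nonconvergence theorems for stochastic approximation (Pemantle, 1990; Raimond and Tarrès, 2023). Benaïm and Hirsch (1999) apply this approach to beliefs given by empirical frequencies, and Heidhues, Kőszegi and Strack (2021) to misspecified learning with a normal prior. These theorems require remainder terms to be small, typically square summable, which an arbitrary prior does not ensure. Esponda, Pouzo and Yamamoto (2021) allow general priors and exclude repelling action frequencies, but their agent chooses deterministically, without EP's payoff perturbations.

Priors matter in other ways in Fudenberg, Lanzani and Strack (2021) and Jin (2026), who refine equilibrium when several parameters fit equally well. They also matter in Kaji, Kandori and Yamamoto (2026), who obtain local persistence from concentrated Gaussian priors. Here the best fit is unique, and the condition on the prior is both necessary and sufficient. An atom resembles the grain of truth of Kalai and Lehrer (1993), but our players need not assign positive probability to the true process.

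The proofs borrow two ideas. Powers of likelihood ratios are used under misspecification by Grünwald and van Ommen (2017) and Frick, Iijima and Ishii (2023). Mixtures of likelihood ratios, including the logarithmic densities in our example, are used for boundary crossing by Robbins and Siegmund (1970). In form, the criterion resembles the tests of Wiener (1924) and Erdős (1942). The additional difficulty here is that the posterior controls the data that update it.

Section 2 presents the framework, Section 3 the results, and Section 4 the arguments. Section 5 discusses their scope.

## 2 The framework

### 2.1 The environment

**Objective game.** We use EP's perturbed game, with finitely many players, states, signals, actions and consequences. At each date $t=0,1,\dots$, a state and a signal profile are drawn, and every signal has positive probability. Player $i$ sees her signal $s^i$ and a vector $\xi^i$ of payoff perturbations, and chooses $x^i$. She then observes a consequence $y^i$, determined by the state and the actions, and receives $\pi^i(x^i,y^i)+\xi^i(x^i)$. Draws are i.i.d. over time. Perturbations are independent across players and of the state and signals.

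Write $z^i=(s^i,x^i,y^i)$. Let $\mathbb Z$ be the set of profiles $z=(z^i)_i$ that can occur, and let $P_\sigma$ be their distribution under the strategy profile $\sigma$.

**Subjective model.** Player $i$ considers distributions $Q^i_\theta(y^i\mid s^i,x^i)$, abbreviated $Q^i_\theta(z^i)$, for $\theta\in\Theta^i\subset\mathbb R^{d_i}$. Let $v^i(\theta)$ be the vector, indexed by $(s^i,x^i)$, of expected values of $\pi^i$ under $Q^i_\theta$. Let $\Psi^i(v)$ be the strategy obtained by maximizing $v(s^i,x^i)+\xi^i(x^i)$.

**Assumption 1.** (i) $\Theta^i$ is compact, and $Q^i_\theta$ is continuous in $\theta$ and positive on observations that can occur. (ii) $\xi^i$ has a density and a finite mean, and $\Psi^i$ is strictly positive and $C^2$.

Logit choice satisfies (ii). Up to a term free of $\theta$, the weighted Kullback–Leibler divergence is $K^i(\sigma,\theta)=-\mathbb E_{P_\sigma}\ln Q^i_\theta(z^i)$. A profile $\sigma$ is a *Berk–Nash equilibrium* if, for each $i$, $\sigma^i=\Psi^i(\int v^i\,d\mu^i)$ for some $\mu^i$ supported on the minimizers of $K^i(\sigma,\cdot)$.

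**Learning.** Player $i$ starts from a full-support prior $\mu_0^i$ and updates it to $\mu_t^i$ by Bayes' rule. She regards her environment as stationary and maximizes expected payoffs with discount factor $\delta^i\in[0,1)$. Let $\sigma_t$ be the resulting strategy profile at date $t$, conditional on the past. As in EP, $\sigma^*$ is *stable* if the event $\mathcal C=\{\sigma_t\to\sigma^*\}$ has positive probability.

**Definition 1.** A Berk–Nash equilibrium $\sigma^*$ is *regular* if, for every $i$:

- $K^i(\sigma^*,\cdot)$ has a unique minimizer $\theta^i_*$, which is interior;
- $Q^i_\theta$ is $C^3$ near $\theta_*^i$;
- the matrices $H^i=\nabla^2_\theta K^i(\sigma^*,\theta^i_*)$ and $J^i=\operatorname{Var}_{P_{\sigma^*}}\big(\nabla_\theta\ln Q^i_{\theta_*^i}\big)$ are positive definite.

Player $i$'s *information ratio* is $\gamma^i=\min_{u\ne0}\,u'H^iu/u'J^iu$.

With one agent and one parameter, $\gamma=H/J$. In that case, let $\lambda$ be the derivative at $\theta_*$ of the map
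$$\theta\longmapsto\arg\min_{\theta'}K\big(\Psi(v(\theta)),\theta'\big),$$
which sends a belief to the best fit for the data it generates. The equilibrium is *repelling* if $\lambda>1$.

### 2.2 Examples

**Example 2.1. Correlation neglect.** A seller promotes one of two styles, $x\in\{-1,1\}$. She observes the tastes $y_1,y_2\in\{-1,1\}$ of two customers and earns $x(y_1+y_2)/2$. The true probability of $(y_1,y_2)$ is
$$\tfrac14\Big(1+\tfrac14x(y_1+y_2)+\rho\,y_1y_2\Big),\qquad -\tfrac12<\rho<1.$$
She believes that tastes are independent, unaffected by promotion, and have mean $\theta\in[-\frac12,\frac12]$. Choice is logit with precision $b>4$.

Belief $\theta$ produces the mean action $\tanh(b\theta)$ and the best fit $\frac14\tanh(b\theta)$. Equal mixing is therefore a regular equilibrium with $\theta_*=0$, and it is repelling because $\lambda=b/4$. Since $H=2$ and $J=2(1+\rho)$, we have $\gamma=1/(1+\rho)$. Neither $K$ nor the set of equilibria depends on $\rho$. □

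**Example 2.2. Three-player matching pennies.** In Jordan's (1993) game, player 1 wants to match player 2, player 2 wants to match player 3, and player 3 wants to mismatch player 1. Actions are $\pm1$ and choice is logit. Each player observes the opponent who matters to her, and models his actions as i.i.d. with unknown mean in $[-0.9,0.9]$. Uniform mixing is a regular equilibrium, with $\gamma^i=1$. □

### 2.3 A test on the prior

Fix a regular equilibrium and a player, and drop her index. Translate and rescale so that $\theta_*=0$ and $|\theta|\le1$ on $\Theta$, where $|\cdot|$ is the maximum norm. For $n\geq0$, put
$$B_n=\{|\theta|\le2^{-n}\},\qquad S_n=B_n\setminus B_{n+1},\qquad M_n=\mu_0(B_n),\qquad w_n=\frac{\mu_0(S_n)}{M_n}.$$
Full support gives $M_n>0$ and $w_n<1$.

If $w_n>0$, let $N_n=\lceil\sqrt{\ln(1/w_n)}\,\rceil$. Cut the shell $S_n$ into cubes of side $2^{-n-1}/N_n$, called *cells*, assigning common boundaries arbitrarily. With one parameter, these are $2N_n$ intervals. Define
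$$p_n=\sum_{\text{cells }I\subset S_n}w_I^{\gamma},\qquad w_I=\frac{\mu_0(I)}{M_n},$$
and set $p_n=0$ if $w_n=0$.

**Definition 2.** The prior *passes the test* if $\sum_np_n<\infty$.

The number of cells is at most polylogarithmic in $1/w_n$. Hence, for $0<q'<\gamma<q$, there are constants $c,C>0$ with
$$c\,w_n^{q}\le p_n\le C\,w_n^{q'}.\tag{1}$$

## 3 Which equilibria are stable

**Theorem 1.** *In any game, a regular Berk–Nash equilibrium is stable if every player's prior passes the test.*

**Theorem 2.** *With one agent and one parameter, a regular repelling Berk–Nash equilibrium is stable if and only if the prior passes the test.*

Both theorems are proved in Section 4. To see the idea, suppose that the data come from equilibrium play. A cell of relative mass $w_I$ overtakes the parameters closer to $0$ with probability of order $w_I^\gamma$. When it does, this takes about $4^n\ln(1/w_n)$ observations, which is just enough to distinguish it from its neighbors. The series thus counts the expected number of such takeovers. Near a repelling equilibrium, each takeover has a chance, bounded away from zero, of preventing convergence.

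**Corollary 1.** *In the setting of Theorem 2, an atom of the prior at $\theta_*$ is*

1. *necessary and sufficient for stability if $\gamma=1$;*
2. *necessary but not sufficient if $\gamma<1$;*
3. *sufficient but not necessary if $\gamma>1$.*

*Proof.* Since $\mu_0(\{0\})=\prod_n(1-w_n)$, there is an atom exactly when $\sum w_n<\infty$. Moreover, $p_n\geq w_n$ if $\gamma\le1$, and $p_n\le w_n$ if $\gamma\geq1$. This proves the positive assertions.

For the others, let $\beta>0$ and take a prior whose density near $0$ is proportional to
$$|\theta|^{-1}\big(\ln(1/|\theta|)\big)^{-1-\beta}.\tag{2}$$
Then $w_n\asymp1/n$ and $p_n\asymp n^{-\gamma}(\ln n)^{(1-\gamma)/2}$, so the prior passes exactly when $\gamma>1$. Now mix in an atom at $0$, of any weight in $(0,1)$. Then $p_n\asymp n^{-(1+\beta)\gamma}(\ln n)^{(1-\gamma)/2}$, and the prior passes exactly when $(1+\beta)\gamma>1$. If $\gamma<1$, this fails for small $\beta$. ∎

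The usual selection rule is nonetheless right at almost every location, whatever the prior.

**Corollary 2.** *Fix a full-support prior on $\Theta\subset\mathbb R$. There is a set of Hausdorff dimension zero, depending only on this prior, that contains the belief $\theta_*$ of every stable, regular, repelling equilibrium of every single-agent problem.*

*Proof.* Passing the test implies $w_n\to0$, and hence $\ln\mu_0([\theta_*-r,\theta_*+r])/\ln r\to0$ as $r\to0$. For any $s>0$, all sufficiently small intervals centered at a point with this property have mass at least $r^s$. By the Vitali covering lemma, these points form a set of finite $s$-dimensional Hausdorff measure. ∎

**Example 2.1, continued.** Under the density (2), equal mixing is stable exactly when $\rho<0$. With an atom added, it is stable exactly when $\rho<\beta$. If $\rho\geq\beta$, even a seller who starts with probability $0.999$ on the equilibrium belief almost surely fails to converge to it. Thus payoffs, the prior and the function $K$ do not determine which equilibria are stable. □

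**Example 2.2, continued.** For small perturbations, fictitious play almost surely misses this equilibrium (Benaïm and Hirsch, 1999). By Theorem 1, optimizing Bayesian players reach it with positive probability whenever each prior has an atom at $0$. The sizes of the atoms and the rest of the full-support priors are irrelevant. □

## 4 Learning near the equilibrium

Constants $c,C>0$ may change from line to line. Player indices are omitted where possible.

### 4.1 Shadow play

Let $f^*=P_{\sigma^*}$, $l_\theta=\ln(Q_\theta/Q_0)$ and $L_t(\theta)=\sum_{\tau<t}l_\theta(z_\tau)$, so that $d\mu_t\propto e^{L_t}d\mu_0$. Let $\mathbf n_t$ be the vector of counts of the profiles observed before $t$, and put $F_t=|\mathbf n_t-tf^*|$.

Since $|l_\theta|\le C|\theta|$ and $-\mathbb E_{f^*}l_\theta\asymp|\theta|^2$ on $\Theta$,
$$-C|\theta|F_t-Ct|\theta|^2\le L_t(\theta)\le C|\theta|F_t-ct|\theta|^2.\tag{3}$$
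For $\theta$ near $0$, smoothness also gives
$$|\nabla^2L_t(\theta)+tH|\le C(F_t+t|\theta|),\tag{4}$$
and, for fixed $q>0$,
$$\ln\mathbb E_{f^*}e^{ql_\theta}=-\tfrac q2\,\theta'(H-qJ)\theta+O(|\theta|^3).\tag{5}$$

The *equilibrium rule* maximizes $v^i(0)(s^i,x^i)+\xi^i(x^i)$. Let $z_t^*$ be the profile that would occur, with the same state, signals and perturbations, if everyone used this rule. These *shadow* observations are i.i.d. with law $f^*$. Stars on $L_t$, $F_t$ and $\mathbf n_t$ indicate their shadow versions, which also satisfy (3) and (4).

Let $\mathcal F_t$ be generated by all draws before $t$. Define
$$q_t=\mathbb P(z_t\ne z_t^*\mid\mathcal F_t),\qquad \Lambda_t=\sum_{\tau<t}q_\tau,\qquad\Delta_t=\#\{\tau<t:z_\tau\ne z_\tau^*\}.$$
Then
$$|F_t-F_t^*|\le\Delta_t,\qquad|L_t(\theta)-L_t^*(\theta)|\le C|\theta|\Delta_t.\tag{6}$$
Because $e^{\Delta_t-2\Lambda_t}$ is a supermartingale,
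$$\mathbb P(\Delta_t\le2\Lambda_t+x\text{ for all }t)\geq1-e^{-x}.\tag{7}$$

Write $a(\mu)=\int|\theta|\,d\mu$. With one parameter, also write $g=\partial_\theta l_\theta|_{\theta=0}$, $X_t=\sum_{\tau<t}g(z_\tau)$ and $X_t^*=\sum_{\tau<t}g(z^*_\tau)$.

**Lemma 1.** *Every action always has positive probability, and $q_t+|\sigma_t-\sigma^*|\le C\sum_ia(\mu_t^i)$. With one agent and one parameter,*
$$\mathbb E[g(z_t)\mid\mathcal F_t]=\lambda H\int\theta\,d\mu_t+O\Big(\int\theta^2d\mu_t\Big).$$
*The constants do not depend on the priors.*

*Proof.* See the Appendix. ∎

If $F_t/t\to0$, then (3) and full support give $a(\mu_t)\to0$, so $\sigma_t\to\sigma^*$. Conversely, the martingale law of large numbers gives $F_t/t\to0$ almost surely on $\mathcal C$.

When $w_n^i\to0$ for every $i$, we use the envelope
$$\bar w_n=\max_{i,k}\,2^{-|n-k|/2}w^i_k,\qquad\ell_n=\ln(1/\bar w_n).$$
It satisfies $\inf\ell_n>0$, $\ell_n\to\infty$ and $|\ell_{n+1}-\ell_n|\le\frac12\ln2$. In particular, $\ell_n=O(n)$. Since $w_k\le2^{|k-n|/2}\bar w_n$ and $M_{k+1}=(1-w_k)M_k$, for each fixed $A$,
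$$\sum_{n\le j<k}w_j\le C\bar w_n\sqrt{\ell_n}\quad\text{and}\quad M_k\geq cM_n\qquad\text{whenever }2^{k-n}\le A\ell_n.\tag{8}$$
Since $w_j\le\frac12$ for large $j$,
$$M_n\le C2^{k-n}M_k\qquad\text{for all }k\geq n.\tag{9}$$

### 4.2 Priors that pass the test

Suppose that every prior passes. By (1), $\sum_n\bar w_n^{q}<\infty$ for some $q$. Define the shadow odds of shell $n$ by
$$O_n(t)=M_n^{-1}\int_{S_n}e^{L_t^*}\,d\mu_0 .$$

**Lemma 2.** *For any $0<u_0<u_1$, almost surely,*
$$\sum_{u_0\ell_n4^n\le t\le u_1\ell_n4^n}O_n(t)=o(4^n).$$

*Proof.* See the Appendix. ∎

**Proof of Theorem 1.** Put $\ell(t)=\ell_k$ for $4^k\le t<4^{k+1}$, and $\phi(t)=\sqrt{t/\ell(t)}$. Apply Hoeffding's maximal inequality on these blocks. Since $\sum\bar w_k^q<\infty$, the Borel–Cantelli lemma gives a constant $A$ such that, almost surely, for all large $t$,
$$F_t^*\le A\sqrt{t\ell(t)}.\tag{10}$$
Call a date $t\geq1$ *quiet* if (10) holds and $\Delta_t\le\phi(t)$.

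*Step 1: beliefs at quiet dates.* Write $t=u\ell_n4^n$ and $\zeta(u)=\sqrt{u(1+|\ln u|)}$. We have $|\ell(t)-\ell_n|\le C(1+|\ln(u\ell_n)|)$, so both $\ell(t)/\ell_n$ and its reciprocal are at most $C(1+|\ln u|)$. Hence
$$2^{-n}\sqrt{t\ell(t)}\le C\ell_n\zeta(u),\qquad2^{-n}\phi(t)\le C\zeta(u).$$
At a quiet date, (3) gives $L_t\le\ell_n(C\zeta(u)-cu)$ on $S_n$. Choose $u_0<1<u_1$ so that this bound is at most $\ell_n/2$ for $u<u_0$, and at most $-c'u\ell_n$ for $u>u_1$. For $u\in[u_0,u_1]$, (6) gives $L_t\le L_t^*+C$ on $S_n$.

Let $k\geq0$ be least with $2^k\geq\sqrt{t\ell(t)}$. Then $L_t\geq-C$ on $B_k$, so $\int e^{L_t}d\mu_0\geq cM_k$. By (8), $M_n/M_k\le C$ if $u\le u_1$. By (9), $M_n/M_k\le C(1+u\ell_n)$ otherwise. Therefore $\mu_t(S_n)\le CG_n(t)$ at quiet dates, where
$$G_n(t)=\begin{cases}\bar w_n^{1/2},&u<u_0,\\O_n(t),&u_0\le u\le u_1,\\\bar w_n\,e^{-ct4^{-n}},&u>u_1.\end{cases}$$

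*Step 2: total feedback.* The quantity
$$\Gamma_t=\sum_i\sum_{1\le\tau<t}\sum_n2^{-n}G^i_n(\tau)$$
depends only on shadow play. We claim that $\Gamma_t=o(\phi(t))$ almost surely.

Let $j$ be least such that $t\le u_0\ell_n4^n$ for all $n\geq j$. Then $t\asymp\ell_j4^j$ and $\phi(t)\asymp2^j$. Lemma 2 and $\ell_n\bar w_n^{1/2}\to0$ give $\sum_\tau G_n(\tau)=o(4^n)$, so the shells $n<j$ contribute $o(2^j)$. The remaining shells contribute at most
$$Ct\sum_{n\geq j}2^{-n}\bar w_n^{1/2}\le C2^j\ell_j\bar w_j^{1/2}=o(2^j).$$

*Step 3: induction.* Let the players use the equilibrium rule before a date $T$ and optimize afterwards, updating throughout. If all dates in $[T,t)$ are quiet, Lemma 1 and Step 1 give $\Lambda_t\le C_1\Gamma_t$, with $C_1$ independent of $T$.

Choose $T$ so that, with probability at least $3/4$, both (10) and $2C_1\Gamma_t+2\le\phi(t)$ hold for all $t\geq T$. By (7) with $x=2$ and induction, all dates from $T$ on are quiet with probability at least $1/2$. On that event $F_t/t\to0$, so $\sigma_t\to\sigma^*$.

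Thus optimal play converges with positive probability after some sequence of $T$ observations. By Lemma 1, that sequence has positive probability when the players optimize from the start. ∎

### 4.3 Priors that fail the test

From now on there is one agent, one parameter, and $\lambda>1$. Define the *radius* of a belief by
$$R(\mu)=\inf\Big\{R>0:\int e^{\theta^2/R^2}d\mu\le2\Big\}.$$
If $a(\mu)$ is comparable to $R(\mu)$, the belief has substantial mass at one distance from $0$ and thin tails beyond it. The next lemma says that convergence cannot survive infinitely many such beliefs.

**Lemma 3.** *Almost surely on $\mathcal C$, $a(\mu_t)/R(\mu_t)\to0$.*

**Lemma 4.** *Let $n\le\infty$. Suppose that the initial belief $\nu$ satisfies $\nu(B_k)\le A\nu(B_{k+1})$ for all $k<n$. Then, for $1\le t\le4^n$,*
$$R(\mu_t)\le C(\sqrt t+F_t)/t.$$
*If $n<\infty$, $t=4^n$ and $F_t\le A'2^n$, then also $\mu_t(S_n)\geq c\,\nu(S_n)/\nu(B_n)$. For a given problem, $C$ depends only on $A$, and $c$ only on $A$ and $A'$.*

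Put $\chi_n(t)=\max\{2^{n/2}t^{1/4},\,2^{-n}t\}$.

**Lemma 5.** *Suppose that $w_n\to0$ and $\sum p_n=\infty$. After possibly replacing $\theta$ by $-\theta$, there are constants $c,C>0$ and $u_2\geq1$ with the following property. Almost surely, for infinitely many $n$, there are a cell $I\subset S_n\cap(0,1]$ and a date $t\in[c\ell_n4^n,C\ell_n4^n]$ such that*

*(a) $F_\tau^*\le C\chi_n(\tau)$ for $1\le\tau\le t$;*

*(b) $X_\tau^*\geq c2^{-n}\tau$ for $u_24^n\le\tau\le t$;*

*(c) $\int_Ie^{L_t^*}d\mu_0\geq cM_n$.*

The three lemmas are proved in the Appendix.

**Proof of Theorem 2.** Sufficiency follows from Theorem 1. Suppose that $\sum p_n=\infty$.

*Case 1: $\limsup w_n>\alpha$ for some $\alpha\in(0,\frac12)$.* Any posterior $\nu$ has a positive continuous density with respect to $\mu_0$, so there is a first $n$ with $\nu(S_n)\geq\alpha\nu(B_n)$. Restart time at $\nu$. Lemma 4 applies with $A=2$.

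Let $T$ be the first date at which $a(\mu_t)\geq\varepsilon R(\mu_t)$, and put $d_t=\mathbb E\Delta_{t\wedge T}$. Lemmas 1 and 4, (6), and $\mathbb EF_t^*\le C\sqrt t$ give
$$d_{t+1}\le d_t+C\varepsilon(\sqrt t+d_t)/t,\qquad1\le t<4^n.$$
Since $d_1\le1$, induction yields $d_t\le\sqrt t$ for all sufficiently small $\varepsilon$.

By Markov's inequality, there is $A'$, independent of $\nu$ and $\varepsilon$, such that with probability at least $1/2$ either $T<4^n$ or $F_{4^n}\le A'2^n$. In the latter case, Lemma 4 gives $a(\mu_{4^n})\geq c\alpha R(\mu_{4^n})$. So for some $\varepsilon$ independent of $\nu$, we have $\mathbb P(T<\infty)\geq1/2$.

This holds after every history. By Lévy's zero–one law, $a(\mu_t)\geq\varepsilon R(\mu_t)$ infinitely often, almost surely. Lemma 3 gives $\mathbb P(\mathcal C)=0$.

*Case 2: $w_n\to0$.* Lemma 4 now applies to $\mu_0$ at all dates. We derive a contradiction at almost every history in $\mathcal C$. Take $(n,I,t)$ from Lemma 5, with $n\to\infty$.

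First we bound the number of departures from shadow play. By Lemmas 1, 3 and 4, together with (6) and (7), for every $\varepsilon>0$ there is a finite random $A_\varepsilon$ such that
$$\Lambda_s\le A_\varepsilon+\varepsilon\sum_{1\le\tau<s}\frac{\sqrt\tau+F_\tau^*+\Lambda_\tau}{\tau}\qquad\text{for all }s.$$
We have $\sqrt\tau\le\chi_n(\tau)$, $\sum_{1\le\tau<s}\chi_n(\tau)/\tau\le4\chi_n(s)$, and $\chi_n(1)\to\infty$. Induction using (a) therefore gives
$$\Lambda_\tau+\Delta_\tau=o(\chi_n(\tau))\qquad\text{uniformly for }1\le\tau\le t.\tag{11}$$

Next we show that these departures hardly work against the cell $I$. Let $u_24^n\le\tau\le t$. By (a), (b) and (11), $X_\tau\geq0$ and $F_\tau\le C2^{-n}\tau$. Hence $R(\mu_\tau)\le C2^{-n}$ and $\int\theta^2d\mu_\tau\le C4^{-n}$.

Since $L'_\tau(0)=X_\tau\geq0$, (3) and (4) give $L_\tau(\theta)\le-c\tau\theta^2$ for $\theta<0$. For $k=n+\lceil\log_2\ell_n\rceil$ we have $|L_\tau|\le C$ on $B_k$, so $\int e^{L_\tau}d\mu_0\geq cM_n$ by (8). Using (9),
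$$\int_{\theta<0}|\theta|\,d\mu_\tau\le C\sum_j2^{-j}e^{-c4^{n-j}}w_j\frac{M_j}{M_n}\le C2^{-n}\bar w_n.$$

By Lemma 1, the total conditional drift of $X-X^*$ over these dates is at least
$$-Ct(2^{-n}\bar w_n+4^{-n})=-o(2^n).$$
Over earlier dates, its absolute value is at most $C\Lambda_{\lceil u_24^n\rceil}=o(2^n)$. The martingale part has conditional variances at most $Cq_\tau$. By the martingale strong law it is $O(1+\Lambda_t^{2/3})$, which is also $o(2^n)$. Thus $X_t-X_t^*\geq-o(2^n)$, and on $I$,
$$L_t(\theta)-L_t^*(\theta)=\theta(X_t-X_t^*)+O(\theta^2\Delta_t)\geq-o(1).$$
By (c), $\int_Ie^{L_t}d\mu_0\geq cM_n$.

Finally, $F_t\le C\ell_n2^n$, so there is a constant $j_0\geq1$ with $L_t\le\ell_n/2$ on $B_{n+j_0}$. By (8),
$$\int_{B_{n+j_0}}e^{L_t}d\mu_0\le CM_k+\bar w_n^{-1/2}M_n\sum_{n\le j<k}w_j\le CM_n.$$
The posterior mass outside $B_{n+j_0}$ is therefore bounded away from zero. Hence $a(\mu_t)\geq c2^{-n}\geq c'R(\mu_t)$ at arbitrarily late dates, contradicting Lemma 3. ∎

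## 5 Discussion

**Why cells are needed.** If $\gamma\ne1$, the masses of the shells alone do not decide stability. Take $w_n^\gamma=n^{-1}(\ln n)^{-s}$ for large $n$. Spreading each shell's mass uniformly gives $p_n\asymp w_n^\gamma(\ln n)^{(1-\gamma)/2}$. Placing all but a fraction $w_n$ of it at one point gives $p_n\asymp w_n^\gamma$. For $s$ strictly between $1$ and $1+(1-\gamma)/2$, exactly one of these priors passes.

**Several parameters.** Necessity does not extend as stated to higher dimensions. Start from a stable equilibrium in Theorem 2, and add an independent, payoff-irrelevant coin with an independent uniform prior on its bias. Behavior is unchanged, but the product prior fails the test. We do not have a necessary and sufficient condition for several parameters or several players.

**Other limits of the results.** We do not treat best fits on the boundary, ties among best fits, or necessity when $\lambda=1$. Stability means convergence with positive probability, and that probability may be small.

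## Appendix

**Proof of Lemma 1.** Let $W(v)=\mathbb E\max_x[v(s,x)+\xi(x)]$. This function is convex, and its gradient is Lipschitz on bounded sets by Assumption 1(ii).

Fix a belief $\mu$ and put $\bar v=\int v\,d\mu$. After any signal and action, the expected continuation value is at least the value of ignoring all new data, $W(\bar v)/(1-\delta)$. It is at most the value of being told $\theta$, which is $\int W(v(\theta))\,d\mu/(1-\delta)$. These bounds differ by at most $C\int|\theta|^2d\mu$. The player therefore maximizes $\tilde v+\xi$, where
$$\tilde v=v(0)+Dv(0)\int\theta\,d\mu+O\Big(\int|\theta|^2d\mu\Big).$$
Her strategy is $\Psi(\tilde v)>0$, and $|\tilde v-v(0)|\le Ca(\mu)$.

Suppose that she chooses $x$ and the equilibrium rule does not. Then $x$ becomes optimal under $v(0)$ when it receives a bonus of $2|\tilde v-v(0)|$. By smoothness of $\Psi$, this event has probability at most $Ca(\mu)$, which proves the first bound.

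With one agent and one parameter, $\mathbb E_{P_{\Psi(v(\theta))}}g$ vanishes at $\theta=0$. Its derivative there is $\lambda H$, by implicit differentiation of the first-order condition for the best fit. Taylor expansion of $\Psi$ gives the last assertion. ∎

**Proof of Lemma 2.** Take $n$ large with $w_n>0$, and call the range of summation the *window*.

*Step 1: a grid.* Cut $S_n$ into cubes of side $h=2^{-n-1}/\lceil\sqrt{\ell_n}\,\rceil$, and let $p_n'$ be the analogue of $p_n$ for these cubes. Recall that $\sum\bar w_n^q<\infty$. If $w_n^\gamma\geq\bar w_n^{2q}$, the two partitions have comparable sides, so $p_n'\le Cp_n$. Otherwise $p_n'\le C\ell_n^{d/2}\bar w_n^{2q}$. Hence $\sum p_n'<\infty$.

For each vertex $e$ of the grid, define
$$m(e)=\max_I\frac{\mu_0(I)}{M_n}\exp\big(-\operatorname{dist}(e,I)/h\big),$$
where $I$ ranges over the new cubes. Then $\sum_em(e)^\gamma\le Cp_n'$ and $|\ln m(e)-\ln m(e')|\le|e-e'|/h$. Put
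$$Y_t(e)=m(e)\exp L_t^*(e),\qquad Y_t=\max_eY_t(e).$$

*Step 2: sums are comparable to their largest term.* Fix a small $\eta>0$. Call a date in the window *good* if $F_t^*\le\eta t$. Almost surely, all dates in all late windows are good.

At a good date, (4) and $th^2\asymp1$ place the eigenvalues of $-\nabla^2L_t^*$ on $B_n$ in $[c/h^2,C/h^2]$. The upper bound implies that the maximum of $L_t^*$ on a grid cube exceeds its maximum over the cube's vertices by at most $C$.

The closure of $S_n$ is a union of boundedly many cubes of side $2^{-n-1}$. On each, $L_t^*(\theta)\le L_t^*(\theta_0)-c|\theta-\theta_0|^2/h^2$, where $\theta_0$ is the maximizer on that cube. Compare each vertex with the best vertex of a grid cube containing $\theta_0$. The quadratic decay dominates the linear variation of $\ln m$. Thus, at good dates,
$$O_n(t)\le C\sum_eY_t(e)\le CY_t,\qquad\sum_eY_t(e)^{\gamma/2}\le CY_t^{\gamma/2}.\tag{12}$$

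*Step 3: time spent at each level.* Fix $\varepsilon>0$ and put $y_j=\varepsilon2^{-j}$. Let $T_j$ be the first good date with $Y_t>y_j$, or $\infty$ if there is none.

By (5), $Y_t(e)^\gamma\exp(-Ct8^{-n})$ is a supermartingale. Since $t8^{-n}\to0$ in the window,
$$\mathbb E\big[Y_{T_j}^\gamma;\,T_j<\infty\big]\le Cp_n'.$$
In particular, $\mathbb P(T_0<\infty)\le C\varepsilon^{-\gamma}p_n'$.

Also by (5), $\exp(ct4^{-n})\sum_eY_t(e)^{\gamma/2}$ is a supermartingale. Given $\mathcal F_{T_j}$, the maximal inequality and (12) bound the probability that $Y_t>y_j$ at some $t\geq T_j+2^{j/2}4^n$ by
$$C(Y_{T_j}/y_j)^{\gamma/2}\exp(-c2^{j/2})\le C(Y_{T_j}/y_j)^{\gamma}\exp(-c2^{j/2}).$$
Taking expectations and summing over $j$ gives at most $C\varepsilon^{-\gamma}p_n'$.

By Borel–Cantelli, almost surely for large $n$, we have $Y_t\le y_0$ throughout the window, and $Y_t>y_j$ on at most $2^{j/2}4^n+1$ of its dates, for every $j$. The sum of $Y_t$ over the window is then at most $C\varepsilon4^n$. Apply (12) and let $\varepsilon\to0$. ∎

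**Proof of Lemma 3.** Let $\Phi_\eta(\nu)$ be the probability, starting from belief $\nu$, that $\sigma_t\to\sigma^*$ and $\sup_t|\sigma_t-\sigma^*|\le\eta$. By Lévy's zero–one law, almost surely on $\mathcal C$, $\Phi_\eta(\mu_t)\to1$ for every $\eta>0$.

If the lemma fails, there are therefore beliefs $\nu_k$ such that $a(\nu_k)\to0$, $\inf_ka(\nu_k)/R(\nu_k)>0$, and $\Phi_\eta(\nu_k)\to1$ for every $\eta$. The laws of $\theta/R(\nu_k)$ are tight and uniformly integrable. Along a subsequence they converge to a law with a nonzero support point $\vartheta$. Reflecting $\Theta$ if necessary, take $\vartheta>0$, and put $r=\vartheta R(\nu_k)\to0$.

Fix $\alpha>0$ with $\lambda(1-7\alpha)>1+\alpha$, and let $U=[(1-\alpha)r,(1+\alpha)r]$. For large $k$,
$$\nu_k(U)\geq c,\qquad\int e^{c\theta^2/r^2}d\nu_k\le2.\tag{13}$$
Restart time at $\nu_k$. All constants below are independent of $k$.

*Step 1: a high score sustains itself.* We claim that there are $\eta'>0$ and $S$ such that, for large $k$,
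$$t\geq S/r^2,\quad F_t\le\eta't,\quad X_t\geq Hrt\quad\Longrightarrow\quad\mathbb E[g(z_t)\mid\mathcal F_t]\geq(1+\alpha)Hr.\tag{14}$$
By Lemma 1, this drift is at least $\lambda H\int\varphi\,d\mu_t$, where $\varphi(\theta)=\theta-C\theta^2$. By (3) and (4), we can choose $\eta_0$ and then $\eta'$ so that, whenever $F_t\le\eta't$:

- on $[-\eta_0,\eta_0]$, $\varphi$ is increasing and $0\le-L_t''\le(1+\alpha)Ht$;
- outside this interval, $L_t\le-ct$.

If $X_t\geq Hrt$, then $L_t'(\theta)\geq Ht\,(r-(1+\alpha)\max\{\theta,0\})$ on the interval. Integrating gives
$$L_t(\theta')-L_t(\theta)\geq H\alpha^2r^2t\qquad\text{for }\theta'\in U,\ -\eta_0\le\theta\le(1-6\alpha)r.$$
In particular, $L_t\geq0$ on $U$. By (13), the integral of $r+|\theta|$ under $\mu_t$ outside $[(1-6\alpha)r,\eta_0]$ is at most
$$Cre^{-H\alpha^2S}+Ce^{-cS/r^2}.$$
For $S$ large and $r$ small, it follows that $\int\varphi\,d\mu_t\geq(1-7\alpha)r$. This proves (14).

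Under the conditions of (14), $X_t-Hrt$ has bounded increments with mean at least $\alpha Hr$. So $\exp\{-c_1r(X_t-Hrt)\}$ is a supermartingale while those conditions hold, for some $c_1>0$. Choose $A$ with $e^{-c_1A}\le1/2$.

*Step 2: a high score occurs.* Put $t_0=\lceil S/r^2\rceil$ and
$$\mathcal E=\Big\{X_{t_0}\geq Hrt_0+A/r,\ \ \max_{t\le t_0}F_t\le A'/r\Big\}.$$
Let $\mathbb P^*$ be the law of i.i.d. observations from $f^*$. For $A'$ large, the central limit theorem and Kolmogorov's inequality give $\mathbb P^*(\mathcal E)\geq c$.

As long as $t\le t_0$ and $F_t\le A'/r$, (3) and (13) give $a(\mu_t)\le Cr$, and hence $|P_{\sigma_t}-f^*|\le Cr$. Stop at $t_0$ or when the bound on $F_t$ first fails. Up to that date, the relative entropy of $\mathbb P^*$ with respect to the actual law of the observations is at most $Cr^2t_0\le C$. The entropy inequality
$$\mathbb P^*(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}\le\operatorname{KL}(\mathbb P^*\Vert\mathbb P)+\ln2$$
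then gives $\mathbb P(\mathcal E)\geq c_2>0$.

*Step 3: contradiction.* By Steps 1 and 2, with probability at least $c_2/2$, either $X_t\geq Hrt$ for all $t\geq t_0$, or $F_t>\eta't$ for some $t\geq t_0$. The first alternative excludes $F_t/t\to0$, and so excludes convergence almost surely.

Choose $\eta$ so that $|\sigma-\sigma^*|\le\eta$ implies $|P_\sigma-f^*|\le\eta'/2$. By Azuma's inequality, the probability that the second alternative occurs together with $\sup_t|\sigma_t-\sigma^*|\le\eta$ tends to zero as $t_0\to\infty$. Thus $\limsup_k\Phi_\eta(\nu_k)\le1-c_2/2$, a contradiction. ∎

**Proof of Lemma 4.** Choose $k\le n$ with $4^{k-1}<t\le4^k$, and put $V=1+F_t^2/t$. By (3), $L_t(\theta)\le CV-2ct\theta^2$ everywhere, and $L_t\geq-CV$ on $B_k$.

Summing over the outer shells and using $\nu(B_j)\le A^{k-j}\nu(B_k)$ gives $\int e^{-ct\theta^2}d\nu\le C\nu(B_k)$. Hence
$$\int e^{L_t}d\nu\le e^{CV}\nu(B_k),\qquad\int e^{ct\theta^2}d\mu_t\le e^{CV}.$$
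Jensen's inequality, with the power $(\ln2)/(CV)\le1$, turns the second bound into $R(\mu_t)^2\le CV/t$.

If $t=4^n$ and $F_t\le A'2^n$, then $k=n$ and $V$ is bounded. The first bound and $L_t\geq-CV$ on $S_n$ give the last assertion. ∎

**Proof of Lemma 5.** Only shadow play is involved.

*Step 1: heavy cells.* Call a cell of $S_n$ *heavy* if $w_I\geq\bar w_n^2$. The other cells contribute at most $2N_nw_n^{\gamma/4}\bar w_n^{3\gamma/2}\le C\bar w_n^{3\gamma/2}$ to $p_n$.

The maximum defining $\bar w_n$ is attained at an index $k$ with $\bar w_k=w_k$. Therefore
$$\sum_n\bar w_n^{3\gamma/2}\le C\sum_{k:\,\bar w_k=w_k}w_k^{3\gamma/2}.$$
For each large such $k$, the cell of greatest mass is heavy and has $w_I^\gamma\geq(w_k/2N_k)^\gamma\geq w_k^{3\gamma/2}$. So convergence of $\sum w_I^\gamma$ over heavy cells would imply $\sum p_n<\infty$.

After a reflection, the sum thus diverges over heavy cells in $(0,1]$. We consider only these cells, with $n$ large. Their lengths are of order $2^{-n}/\sqrt{\ell_n}$.

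*Step 2: a martingale for each cell.* Let $\theta_I$ be the midpoint of $I$. Put $\psi_I=\ln\mathbb E_{f^*}e^{\gamma l_{\theta_I}}$, which is $O(8^{-n})$ by (5). Then
$$Z_I(t)=w_I^\gamma\exp\{\gamma L_t^*(\theta_I)-t\psi_I\}$$
is a martingale. The ratio $Z_I(t)/w_I^\gamma$ is the likelihood ratio of the law $\mathbb P_I$ under which observations are i.i.d. from $f_I=f^*e^{\gamma l_{\theta_I}-\psi_I}$. Taylor expansion and $\gamma J=H$ give $|f_I-f^*|\le C2^{-n}$ and
$$\mathbb E_{f_I}l_{\theta_I}=\tfrac12H\theta_I^2+O(8^{-n}),\qquad\mathbb E_{f_I}\partial_\theta l_\theta=H(\theta_I-\theta)+O(4^{-n})\ \text{ on }B_n.\tag{15}$$

Let $t_n=\lceil27\ell_n4^n/H\rceil$, and write $u=t4^{-n}$. Let $\kappa_I$ be the first date $t\le t_n$ that violates
$$|\mathbf n_t^*-tf_I|\le A2^n\min\big\{\max(u^{1/4},u^{3/4}),\ \sqrt{\ell_n}\big\},\tag{16}$$
with $\kappa_I=\infty$ if there is none. Say that $I$ is *alive* before $\kappa_I$.

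Apply Kolmogorov's inequality on dyadic blocks of $u$ for the first bound in (16), and on $[0,t_n]$ for the second. This gives $\mathbb P_I(\kappa_I<\infty)\le C/A^2$. Fix $A$ so that this is at most $1/2$.

If $\kappa_I=\infty$, then (15) and (16) give $L^*_{t_n}(\theta_I)\geq3\ell_n-O(\sqrt{\ell_n})$. Since $I$ is heavy, $Z_I(t_n)\geq1$.

A cell alive at $t\le t_n$ satisfies (a), and hence
$$Z_I(t)\le w_I^\gamma e^{C(1+u)}.\tag{17}$$
By (15) and (16), there is also a constant $u_2\geq1$ such that
$$\tfrac12H\theta_I\le X_t^*/t\le2H\theta_I\qquad\text{if }u\geq u_2.\tag{18}$$
This gives (b).

*Step 3: some cell takes over.* Fix a small $\alpha>0$. Beyond any given shell, choose a finite family of cells with $\sum w_I^\gamma\in[\alpha,2\alpha]$. Let $\Sigma_t$ be the sum of $Z_I(t)$ over its living members, and let $T$ be the first date with $\Sigma_t\geq1$.

If $\kappa_I=\infty$, then $T\le t_n$. Thus $T\wedge\kappa_I\le t_n$ always, and a change of measure gives
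$$\mathbb E[\Sigma_T;\,T<\infty]=\sum_Iw_I^\gamma\,\mathbb P_I(T<\kappa_I)\geq\alpha/2.$$
No term can double in one period, so $\Sigma_T\le2$. Hence $\mathbb P(T<\infty)\geq\alpha/4$.

At date $T$, (17) shows that living cells with $u<u_2$ contribute at most $1/2$, provided $\alpha$ is small enough. By (18), the other living cells lie in at most three shells. Those in one shell $S_n$ therefore contribute at least $1/6$.

Since $p_n\le Ce^{-\gamma\ell_n/2}$ by (1), (17) forces $T\geq c\ell_n4^n$. By (15) and (16), every living cell of this shell then satisfies
$$|H\theta_I-X_T^*/T|\le C2^{-n}/\sqrt{\ell_n}.$$
There are boundedly many such cells, so one of them has $Z_I(T)\geq c$.

*Step 4: conclusion.* Say that $I$ *succeeds* if it is alive with $Z_I(t)\geq c$ at some $t\in[c\ell_n4^n,t_n]$. Step 3 applies beyond every shell with the same constants, so infinitely many cells succeed with probability at least $\alpha/4$.

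On any fixed set of initial dates, (16) holds automatically for large $n$. The event that infinitely many cells succeed is therefore invariant under finite permutations of the observations. By the Hewitt–Savage zero–one law, it has probability one.

At a date of success, (15) and (16) bound the derivative of $L_t^*$ on $I$ in absolute value by $C2^n\sqrt{\ell_n}$. So $L_t^*$ varies by at most $C$ on $I$. Since $t\psi_I\to0$,
$$\int_Ie^{L_t^*}d\mu_0\geq cM_nw_Ie^{L_t^*(\theta_I)}\geq c'M_n.$$
This is (c). ∎
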